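# The Price of Independent Samples in Discounted Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric resets turn a Markov chain into a source of independent draws from its $\gamma$-discounted distribution, at $1/(1-\gamma)$ steps per draw. Metelli, Mutti and Restelli (2023) contrast this *one-sample* approach with averaging all the visited states, which gives up independence for an effective sample size of $1-\beta\gamma$ per step. Here $1-\beta$ is the absolute spectral gap. We determine how much of this difference independence requires. Consider an unknown, warm-started chain with a known bound on its gap, and a binary reward whose discounted mean is bounded away from $0$ and $1$. The minimax expected number of steps needed to produce $n$ exactly independent rewards is
$$\Theta\Big(\frac{n}{1-\beta\gamma}+\frac{\sqrt n}{1-\gamma}\Big).$$
If a total variation error $\delta$ is tolerated, the horizon $1/(1-\gamma)$ in the second term is capped at $\log(1/\delta)/\log(1/\beta)$. The bounds again match up to universal constants, and they cover $\gamma=1$. In contrast, for exact sampling of *states*, the one-sample approach is optimal with constant one for every $\beta>0$.

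## 1 INTRODUCTION

In discounted Reinforcement Learning (RL), values and policy gradients are expectations under the $\gamma$-discounted distribution $\pi_\gamma$ of a Markov Chain (MC). Analyses often assume independent draws from $\pi_\gamma$. They obtain them by running the chain for a geometric time and keeping the last state (e.g., Agarwal et al., 2021). Each draw then costs $1/(1-\gamma)$ steps, however fast the chain mixes.

Metelli et al. (2023) compare such procedures in a model where the chain can be reset to its initial distribution. From $N$ steps, their *One-Sample* (OS) estimator retains about $N(1-\gamma)$ independent draws. Their *All-Samples* (AS) estimator averages every visited state. For AS they report an error of order $1/\sqrt{N(1-\beta\gamma)}$, together with a lower bound of the same order. The states used by AS, however, are dependent and are not distributed as $\pi_\gamma$. This leaves open how far OS can be improved while keeping the guarantee that distinguishes it. Can the effective sample size of AS be turned into that many independent samples?

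We show that the answer is no for states and yes for rewards, once the budget is large enough. With an expected budget of $N\gtrsim 1/(1-\gamma)$ steps, the largest number of exactly independent binary rewards that can be guaranteed is of order
$$\min\big\{N^2(1-\gamma)^2,\;N(1-\beta\gamma)\big\}.$$
The best yield is thus the *square* of the OS yield, until it reaches the effective sample size of AS.

Work on horizon design (Fox and Glynn, 1989; Poiani et al., 2023) concerns estimation error. Exact samplers for unknown chains (Asmussen et al., 1992; Lovász and Winkler, 1995; Propp and Wilson, 1998) produce one state at a cost that grows with the state space. Göbel et al. (2024) turn a spectral gap into an exact sampler, but they need the transition matrix. Sample amplification (Axelrod et al., 2020) enlarges an independent sample only approximately. Closest in technique are Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005; Huber, 2016) and the samplers with noisy oracles of Chen et al. (2026). These factories produce one coin at a time, and the latter samplers pay a multiplicative factor $\mathrm{polylog}(1/\delta)$. We know of no earlier exact sampler in this model that improves on the order $n/(1-\gamma)$ uniformly over state spaces, and of no earlier lower bound with a $\sqrt n$ term.

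**Original Contributions** We provide:

- A formulation of independent sampling in MCs with resets (Section 3).
- A minimax lower bound for all $n,\beta,\gamma$ and small $\delta\ge0$. We also prove that OS is exactly optimal for states, and that exact samplers cannot adapt to an unknown gap (Section 4).
- A sampler that matches the lower bound up to a universal constant (Section 5). Its main ingredient generates $n$ exactly independent coins from $O(n\sigma^2+n^{3/4})$ draws of a bounded sub-Gaussian variable with the same mean, variance proxy $\sigma^2$, and otherwise unknown law.

## 2 PRELIMINARIES

**Notation** We write $\mathbf e_x$ for the point mass at $x$, $\mathrm{TV}$ for total variation distance, and $\mathrm{KL}$ for relative entropy. A *coin of bias $p$* is a $\mathrm{Ber}(p)$ variable. A draw from a sub-probability measure returns nothing with the missing probability. All constants in $O,\Omega,\Theta$ are universal, and all numbers of draws are in expectation. Costs of nested procedures multiply by Wald's identity, because each call uses fresh randomness.

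**Markov Chains** Let $P$ be a Markov kernel on a standard Borel space $\mathcal X$, with invariant distribution $\pi$ and initial distribution $\nu$. Let $\Pi=\mathbf 1\pi$. For $\beta\in(0,1)$, the class $\mathcal M_\beta$ contains the pairs $(\nu,P)$ with
$$\|P-\Pi\|_{\pi,2\to2}\le\beta,\qquad \chi_2(\nu\|\pi):=\|\mathrm d\nu/\mathrm d\pi-1\|_{\pi,2}^2\le1 .$$

**Discounted Sampling** For $\gamma\in(0,1)$, let $\pi_\gamma=(1-\gamma)\sum_{t\ge0}\gamma^t\nu P^t$, and let $\pi_1=\pi$. With the convention $1/0=\infty$, we use three time scales:
$$H=\frac1{1-\gamma},\qquad \tau=\frac1{1-\beta},\qquad T_\delta=\min\Big\{H,\frac{\log(1/\delta)}{\log(1/\beta)}\Big\}.$$
Note that $T_0=H$ and $\frac12\min\{H,\tau\}\le\frac1{1-\beta\gamma}\le\min\{H,\tau\}$.

**Bernoulli Factories** We use the *linear factory* of Huber (2016). Let $c>1$ and $\varepsilon\in(0,1)$ be known, and suppose $cp\le1-\varepsilon$. Then a coin of bias $cp$ can be generated from at most $9.5\,c/\varepsilon$ coins of unknown bias $p$, in expectation.

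## 3 $\gamma$-DISCOUNTED INDEPENDENT SAMPLING

In this section, we define the algorithms under study and the requirement they must meet.

### 3.1 Reset-based Samplers

**Definition 3.1 (Sampler).** A *sampler* first observes $X_0\sim\nu$. After each state $X_t$, it uses its history and internal randomness to choose one of three actions:

- continue, and observe $X_{t+1}\sim P(\cdot|X_t)$;
- reset, and observe $X_{t+1}\sim\nu$;
- stop, and return an output.

We denote by $N$ the number of observed states.

This is the reset policy of Metelli et al. (2023) with a stopping action added. The sampler knows $\mathcal X$, the reward $f:\mathcal X\to[0,1]$, and the parameters $n,\beta,\gamma,\delta$. It does not know $(\nu,P)$.

### 3.2 Accuracy Requirement

We call $(\nu,P)$ *balanced* if $\pi_\gamma f\in[1/4,3/4]$.

**Definition 3.2 ($(n,\delta)$-Accuracy).** A sampler is *$(n,\delta)$-accurate* if, for every balanced $(\nu,P)\in\mathcal M_\beta$, it stops almost surely and its output is within total variation $\delta$ of $\mathrm{Ber}(\pi_\gamma f)^{\otimes n}$. Its *cost* is the supremum of $\mathbb E[N]$ over these pairs.

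When $f$ is an indicator and $\delta=0$, the output has exactly the law of $n$ rewards collected by OS. For estimation, balance is no restriction, since one can replace $f$ by $(1+2f)/4$.

## 4 MINIMAX LOWER BOUND FOR $\gamma$-DISCOUNTED INDEPENDENT SAMPLING

We state the lower bound and outline the hard instances. Complete proofs are in Appendix A.1.

**Theorem 4.1 (Minimax Lower Bound).** *Let $n\ge1$, $\beta\in(0,1)$, $\gamma\in(0,1]$ and $\delta\in[0,1/256]$, with $T_\delta<\infty$. There are a finite $\mathcal X$ and an indicator $f$ for which every $(n,\delta)$-accurate sampler has cost*
$$\Omega\Big(\frac n{1-\beta\gamma}+\sqrt n\;T_\delta\Big).$$

*Proof Sketch.* The first term comes from a two-state chain. For the second, we attach a rarely visited one-way corridor to a fair coin:
$$\{0,1\}\longrightarrow c_1\longrightarrow c_2\longrightarrow\cdots\longrightarrow c_D\longrightarrow\{0,1\}.$$
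Side entrances make the stationary mass grow geometrically along the corridor. This keeps the gap at least $1-\beta$ for every length $D$.

Now raise the per-step probability of entering at $c_1$ by a tiny $\varepsilon$. The mean $\pi_\gamma f$ moves by about $\varepsilon T_\delta$, so the law of $n$ coins moves by about $\varepsilon\sqrt n\,T_\delta$. The output law of any sampler moves by at most $\varepsilon\,\mathbb E[N]$. ∎

For $\gamma=1$, letting $\delta\to0$ shows that exact sampling has no cost bound independent of the state space. For $\gamma<1$, the same corridor shows that OS cannot be improved at all once balance is dropped.

**Theorem 4.2 (OS Is Optimal for States).** *Let $n\ge1$, $\beta,\gamma\in(0,1)$ and $\varepsilon>0$. There are a finite $\mathcal X$ and an indicator $f$ such that every sampler whose output has law $\mathrm{Ber}(\pi_\gamma f)^{\otimes n}$ on all of $\mathcal M_\beta$ satisfies*
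$$\sup_{\mathcal M_\beta}\mathbb E[N]\ge(1-\varepsilon)\frac n{1-\gamma}.$$
*In particular, this holds for every sampler that returns $n$ independent states from $\pi_\gamma$.*

Unlike AS, an exact sampler benefits from fast mixing only if it is told about it in advance.

**Proposition 4.3 (Knowing the Gap Is Unavoidable).** *For every $n\ge1$, $\beta\in(0,1)$ and $\gamma\in(0,1]$, there is a three-state instance whose rewards are independent fair coins and on which every $(n,0)$-accurate sampler has $\mathbb E[N]\ge\frac{n}{50(1-\beta\gamma)}$.*

The cost is therefore set by the promised gap, even when the actual chain mixes in one step. Taking $\beta\to1$, a sampler that is exact for all gaps pays $\Omega(n/(1-\gamma))$ on this instance.

## 5 ANALYSIS OF $\gamma$-DISCOUNTED SAMPLERS

In this section, we describe two baselines and a sampler that matches Theorem 4.1. Table 1 compares them, and the proofs are in Appendix A.2.

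| Sampler | Needs $\beta$ | Accuracy | Order of the cost | Minimax optimal |
|---|---|---|---|---|
| OS | no | exact | $\frac{n}{1-\gamma}$ | ✗ |
| Truncated OS | yes | $\delta>0$ | $n\,(1+T_{\delta/n})$ | ✗ |
| Pooled | yes | $\delta\ge0$ | $\frac n{1-\beta\gamma}+\sqrt n\,T_\delta$ | ✓ |

*Table 1: Cost of $n$ independent rewards on balanced instances.*

### 5.1 One-Sample Samplers

OS draws $t$ with probability $(1-\gamma)\gamma^t$, flips a coin of bias $f(X_t)$, and resets. Truncated OS replaces $t$ by $\min\{t,L\}$. This changes the bias by at most $\beta^L$, so it is accurate when $\beta^L\le\delta/n$. Both spend a separate trajectory on each output.

### 5.2 The Pooled Sampler

The average of $f$ along a trajectory of length $L$ has variance $O(\tau/L)$, so it carries about as much information as $L/\tau$ coins. The next two results extract such coins exactly. The first applies when the mean is known to be tiny.

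**Proposition 5.1 (Amplification – Small Mean).** *There is a universal $s_0\in(0,1/25]$ with the following property. Let $W\in[-1,1]$ have an unknown law with $|\mathbb EW|<s_0/\sqrt n$ and $\mathrm{Var}\,W\le\sigma^2$, where $\sigma$ is known. Then $n$ independent coins of bias $\frac12+\mathbb EW$ can be generated from $O(n\sigma^2+\sqrt n)$ draws of $W$.*

**Proposition 5.2 (Amplification – Unknown Mean).** *Let $Z\in[0,1]$ have an unknown law with mean $a\in[1/5,4/5]$. Suppose $\mathbb Ee^{z(Z-a)}\le e^{z^2\sigma^2/2}$ for all $z\in\mathbb R$, where $\sigma$ is known. Then $n$ independent coins of bias $a$ can be generated from $O(n\sigma^2+n^{3/4})$ draws of $Z$.*

To prove Proposition 5.2, we center $Z$ at a pilot estimate and proceed as if the centered mean were small. A wrong pilot distorts the output, and this distortion must be removed exactly, including in the far tails of the binomial law. We express the distortion as an expectation over data sets that contain *two* independent rare events. These can be simulated separately, which makes an exact repair affordable.

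The *Pooled* sampler combines the two propositions:

1. Proposition 5.2, applied to short trajectories, gives coins whose bias $a$ is very close to $\pi_\gamma f$.
2. Proposition 5.1, applied to differences between long and short trajectories, gives coins of bias $\frac12+\pi_\gamma f-a$.
3. A fair mixture of the two streams has bias $\frac14+\frac12\pi_\gamma f$, and linear factories convert it to $\pi_\gamma f$.

When $\delta>0$, the long trajectories may be truncated.

#### 5.2.1 Statistical Properties

**Theorem 5.3 (Pooled Sampler – Cost).** *Let $n\ge1$, $\beta\in(0,1)$, $\gamma\in(0,1]$ and $\delta\in[0,1/256]$, with $T_\delta<\infty$. For every $\mathcal X$ and every measurable $f:\mathcal X\to[0,1]$, there is an $(n,\delta)$-accurate sampler with cost*
$$O\Big(\frac n{1-\beta\gamma}+\sqrt n\;T_\delta\Big).$$

Exact independence thus costs only a constant factor over the AS rate once $n\ge\big((1-\beta\gamma)/(1-\gamma)\big)^2$. For $\gamma=1$ and $\beta\ge1/2$, the minimax cost is $\Theta\big(\tau(n+\sqrt n\log(1/\delta))\big)$, while truncated OS spends order $\tau n\log(n/\delta)$.

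**Remark 5.4 (About Estimation).** Let $\gamma<1$ and take any $f:\mathcal X\to[0,1]$. Run the exact sampler on $(1+2f)/4$ and let $k$ be the number of heads. Then $2k/n-1/2$ is an unbiased estimator of $\pi_\gamma f$ on all of $\mathcal M_\beta$, and $k$ is exactly binomial. Exact binomial tests and confidence intervals apply without any correction for mixing. Huber (2017) likewise uses a random number of draws to obtain an estimator with a known error law.

#### 5.2.2 Computational Properties

The Pooled sampler reads only the rewards $f(X_t)$, and it fixes each horizon before the trajectory starts. Our bounds count simulator steps only. The constants are large, and one subroutine averages over all permutations of a batch, so we make no claim of practical efficiency.

## 6 CONCLUSIONS

We have determined how far the one-sample approach can be improved without losing independence. For states it cannot be improved. For balanced binary rewards, a warm start and a known gap, the effective horizon has to be paid only about $\sqrt n$ times, and each sample otherwise costs order $1/(1-\beta\gamma)$. We leave open the sharp cost for rewards with many values, which should interpolate between Theorems 4.1 and 4.2, and the design of a practical sampler with the same guarantee.

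## A PROOFS

The lemmas used below are proved in Appendix A.3.

### A.1 Proofs of Section 4

Throughout, $u$ is the uniform distribution on $\{0,1\}$ and $\lambda=\min\{\beta,\gamma\}$. Note that $1-\lambda\le1-\beta\gamma$.

#### Proof of Theorem 4.1

We prove each term on its own state space, and then use the space that gives the larger term.

**First step: The linear term.** We use the two-state family of Metelli et al. (2023), with $f(x)=x$. For $\varepsilon\in\{0,1/(4\sqrt n)\}$, set
$$\pi=\mathrm{Ber}(\tfrac12+\varepsilon),\qquad P=\lambda I+(1-\lambda)\Pi,\qquad \nu=\lambda u+(1-\lambda)\pi .$$
Then $\|P-\Pi\|_{\pi,2\to2}=\lambda$ and $\chi_2(\nu\|\pi)\le1/3$. Moreover,
$$\pi_\gamma f-\tfrac12=\varepsilon\,\frac{1-\lambda}{1-\lambda\gamma}\in[\varepsilon/2,\varepsilon].$$
Both instances are therefore balanced members of $\mathcal M_\beta$. By Lemma A.2, their targets are at distance at least $1/64$. The two output laws are then at distance at least $1/128$.

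By convexity, the relative entropy per step is at most $(1-\lambda)\,\mathrm{KL}(u\|\mathrm{Ber}(\frac12+\varepsilon))\le3(1-\lambda)\varepsilon^2$. Lemma A.1 and Pinsker's inequality give
$$\frac{3(1-\lambda)}{16n}\,\mathbb E[N]\ge\frac2{128^2}.$$
This proves the bound $\Omega(n/(1-\beta\gamma))$.

**Second step: The corridor.** Let $b=\min\{\beta,1/2\}$ and $\alpha=(1-\beta)/(1-b)\in(0,1]$. Fix $D\ge1$, $0<\kappa\le b^5$ and $0\le\theta\le\kappa^D$. The state space is $\{0,1\}\cup C$, with $C=\{c_1,\dots,c_D\}$. Set
$$R_0=0,\qquad R_i=\kappa^{D+1-i}+\theta,\qquad r_i=R_i-R_{i-1}\qquad(1\le i\le D).$$
Only $r_1$ depends on $\theta$. We have
$$R_i\le2\kappa R_{i+1},\qquad R_D\le2\kappa,\qquad \textstyle\sum_iR_i\le3\kappa\le\frac1{10}.$$

Define a kernel $Q$ as follows:

- from $0$ or $1$, move to $c_i$ with probability $r_i$, and otherwise draw from $u$;
- from $c_i$ with $i<D$, move to $c_{i+1}$;
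- from $c_D$, draw from $u$.

The instance is $P_\theta=(1-\alpha)I+\alpha Q$, with $\nu_\theta=uP_\theta$. Its invariant distribution equals $wu$ on $\{0,1\}$ and satisfies $\pi(c_i)=wR_i$, where $1/w=1+\sum_iR_i$.

To bound the gap, take any function $g$ and shift it so that $g(0)+g(1)=0$. Let $Y=\sum_i\pi(c_i)g(c_i)^2$. By Cauchy–Schwarz and $r_i\le R_i$,
$$\mathrm{Var}_\pi(Qg)\le w\Big(\sum_ir_ig(c_i)\Big)^2+\sum_{i<D}\pi(c_i)g(c_{i+1})^2\le(R_D+2\kappa)Y\le4\kappa Y.$$
Also, $(\pi g)^2\le\pi(C)Y$, so $\mathrm{Var}_\pi(g)\ge Y/2$. Hence $\|Q-\Pi\|_{\pi,2\to2}\le\sqrt{8\kappa}\le b$, and
$$\|P_\theta-\Pi\|_{\pi,2\to2}\le1-\alpha+\alpha b=\beta.$$

Since $u\le\pi/w$, both $\nu_\theta$ and $\pi_\gamma$ are at most $\pi/w$. It follows that $\chi_2(\nu_\theta\|\pi)\le1/10$ and $\pi_\gamma(C)\le3\kappa$. In particular, the instance lies in $\mathcal M_\beta$. Its initial distribution and each of its rows are within total variation $\alpha\theta$ of those for $\theta=0$.

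**Third step: Sensitivity of the discounted distribution.** Let $\xi$ be the $\gamma$-discounted distribution of $P_\theta$ started from $u$. Then $\xi=(1-\gamma)u+\gamma\xi P_\theta$ and $\pi_\gamma=\xi P_\theta$, so $\xi=\gamma\pi_\gamma$ on $C$. Put $\bar\gamma=\alpha\gamma/(1-\gamma+\alpha\gamma)$. With $\xi(c_0)=0$, the equation for $\xi$ reads
$$\xi(c_i)=\bar\gamma\big(\xi(c_{i-1})+r_i\,\xi(\{0,1\})\big).$$
Solving it gives
$$p_\theta:=\pi_\gamma(C)=\frac{S_\theta}{\gamma(1+S_\theta)},\qquad S_\theta=\sum_{j=1}^Dr_j\sum_{k=1}^{D+1-j}\bar\gamma^k\le\sum_iR_i\le3\kappa .$$
Therefore
$$p_\theta-p_0=\frac{\alpha\theta\,\Gamma}{(1+S_0)(1+S_\theta)},\qquad \Gamma:=\frac{\sum_{k=0}^{D-1}\bar\gamma^k}{1-\gamma+\alpha\gamma}.\tag{1}$$
Since $\sum_{k<D}\bar\gamma^k\ge\frac12\min\{D,1/(1-\bar\gamma)\}$, we have
$$\Gamma\ge\tfrac14\min\{H,D/\alpha\}.\tag{2}$$

**Fourth step: The square-root term.** We may assume $\delta>0$. Indeed, if $\delta=0$, the sampler is also accurate for a small $\delta>0$ with $T_\delta=H$. Take
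$$\kappa=b^5,\qquad D=\Big\lfloor\frac{\log(1/\delta)}{10\log(1/b)}\Big\rfloor.$$
If $D\le1$ or $H<1/\alpha$, then $T_\delta\le20\min\{H,\tau\}$ and the first step suffices.

Otherwise $\delta\le2^{-20}$, so $\kappa^D\ge\sqrt\delta\ge512\delta$. Also, $\alpha\Gamma\ge1/4$ by (2). Hence
$$\theta=\frac{128\,\delta}{\alpha\Gamma\sqrt n}$$
is at most $\kappa^D$ and is admissible.

Let $f$ be the indicator of $\{1\}\cup C$. By symmetry, $\pi_\gamma f=(1+p_\theta)/2$, so the instances with parameters $0$ and $\theta$ are both balanced. By (1), their means differ by at least $\alpha\theta\Gamma/4=32\delta/\sqrt n$. By Lemma A.2, the targets are at distance at least $4\delta$, so the output laws are at distance at least $2\delta$. Lemma A.1 gives
$$\mathbb E[N]\ge\frac{2\delta}{\alpha\theta}=\frac{\sqrt n\,\Gamma}{64}.$$
Finally, $\alpha\log(1/b)\le2\log(1/\beta)$, so $D/\alpha\ge\frac{\log(1/\delta)}{40\log(1/\beta)}$. By (2), $\Gamma\ge T_\delta/160$. ∎

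#### Proof of Theorem 4.2

Use the corridor with $f$ the indicator of $C$. The output is all zeros with probability $(1-p_\theta)^n$. By Lemma A.1, on the instance with $\theta=0$,
$$\alpha\theta\,\mathbb E[N]\ge(1-p_0)^n-(1-p_\theta)^n.$$
Letting $\theta\to0$ and using (1) gives $\mathbb E[N]\ge n(1-p_0)^{n-1}\Gamma/(1+S_0)^2$. Letting $\kappa\to0$ then gives
$$\sup_{\mathcal M_\beta}\mathbb E[N]\ge n\Gamma=n(1-\bar\gamma^D)H.$$
Choose $D$ with $\bar\gamma^D\le\varepsilon$. For a sampler of states, apply $f$ to its outputs. ∎

#### Proof of Proposition 4.3

Let $\mathcal X=\{0,1,z\}$ and let $f$ be the indicator of $\{1,z\}$. Set
$$\nu_0=P_0(\cdot|0)=P_0(\cdot|1)=u,\qquad P_0(\cdot|z)=\lambda\mathbf e_z+(1-\lambda)u.$$
This instance produces independent fair coins and is a balanced member of $\mathcal M_\beta$.

For $\theta=(1-\lambda)/2$, let $\nu_\theta=(1-\theta)\nu_0+\theta\mathbf e_z$ and $P_\theta=(1-\theta)P_0+\theta\mathbf 1\mathbf e_z$. This kernel is reversible, with eigenvalues $1$, $(1-\theta)\lambda$ and $0$. Furthermore,
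$$\pi(z)=\frac{\theta}{1-(1-\theta)\lambda}\in[\theta,\tfrac12],\qquad \pi_\gamma(z)=\frac\theta{1-(1-\theta)\lambda\gamma}\in[\tfrac15,\tfrac12].$$
Thus $\chi_2(\nu_\theta\|\pi)\le\pi(z)/(1-\pi(z))\le1$ and $\pi_\gamma f\in[3/5,3/4]$. The sampler must therefore be exact on this instance too.

Every step has at least $1-\theta$ times its probability under the first instance. So, for each output $o$, Jensen's inequality gives
$$\mathbb P_\theta(o)\ge\mathbb E_0\big[\mathbb 1\{\text{output}=o\}(1-\theta)^N\big]\ge\mathbb P_0(o)\,(1-\theta)^{\mathbb E_0[N|o]}.$$
The relative entropy between the output laws is then at most $\mathbb E_0[N]\log\frac1{1-\theta}\le(1-\lambda)\mathbb E_0[N]$. By Pinsker's inequality for each coin, it is at least $2n/10^2$. ∎

### A.2 Proofs of Section 5

#### Proof of Proposition 5.1

Let $s_0=1/(25\Lambda)$, with $\Lambda$ from Lemma A.5. Apply that lemma with $s=s_0/\sqrt n$, $v=s+\sigma^2$ and $J=\infty$. Since $|\mathbb EW|<s$ and $\mathbb EW^2<v$, the law of large numbers shows that some $G_j$ holds almost surely. We obtain $V$ with $\mathbb EV=\mathbb EW$ and $|2V|\le1/\sqrt n$. Each draw of $V$ uses $O(v/s^2)=O(n\sigma^2+\sqrt n)$ draws of $W$.

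By Lemma A.4, $O(1)$ draws of $2V$ give $n$ independent signs with mean $2\mathbb EW$. Each equals $+1$ with probability $\frac12+\mathbb EW$. ∎

#### Proof of Proposition 5.2

By discarding extra coins, we may assume $n=K^4$ for an integer $K$ larger than a universal constant. By Hoeffding's lemma, we may assume $\sigma^2\le1$. Round $\sigma^2$ up to a positive multiple of $1/K$, which adds at most $n^{3/4}$ to $n\sigma^2$.

It now suffices to draw the number of heads from $\psi=\mathrm{Bin}(n,a)$ using $O(n\sigma^2)$ draws, and then to place the heads uniformly at random. Note that one draw of $Z$ gives one coin of bias $a$.

We use Lemma A.5 with $s=8/K$ and $v=64\sigma^2$. Then $m_0=K^2\sigma^2$, which is a multiple of $K$. Let $J$ be the least index with $m_J\ge K^5$.

**First step: A cheap sampler.** Average a *pilot sample* of $1200\,n\sigma^2$ draws, and project the average onto $[1/5,4/5]$. Call the result $y$. By sub-Gaussianity,
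$$\mathbb P(|y-a|\ge t/K)\le2e^{-600K^2t^2}.\tag{3}$$
Given $y$, apply Lemma A.5 to $W=Z-y$ to obtain $V$. Put $\tilde a=y+\mathbb E[V|y]$.

For large $K$ we have $|10V|\le10\Lambda s\le1$. Lemma A.4 therefore gives $n$ coins of bias $\frac12+5\mathbb E[V|y]$, independent given $y$. Keep each with probability $1/5$, and otherwise replace it by a coin of known bias $\frac54(y-\frac1{10})$. The resulting coins have bias $\tilde a$. Let $k$ be their sum, and return
$$h_y(k)=\begin{cases}k&\text{if }|k/n-y|\le s,\\ \lfloor ny\rfloor&\text{otherwise.}\end{cases}$$
For every $y$, this uses $O(n\sigma^2+(1+ns^2)m_0)=O(n\sigma^2)$ draws. Let $q$ be the law of the returned value.

**Second step: An exact formula for the error.** Let $\omega$ consist of three independent samples:

- a pilot sample, which defines $y$;
- $n$ coins of bias $a$, with sum $k'$;
- a *long sample* $Z_1,\dots,Z_{m_J}$.

With $W_i=Z_i-y$, define $\Theta=\overline W_{m_0}\mathbb 1\{G_0,\dots,G_J\text{ all fail}\}$. By Lemma A.5, $\mathbb E[\Theta|y]=a-\tilde a$.

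Given $y$, draw $i$ uniformly from $\{1,\dots,n\}$. Let $k''$ be the sum of $i-1$ fresh coins of bias $a$ and $n-i$ fresh coins of bias $\tilde a$. Changing the bias of one coin at a time gives
$$\mathrm{Bin}(n,a)-\mathrm{Bin}(n,\tilde a)=n(a-\tilde a)\,\mathbb E[\mathbf e_{k''+1}-\mathbf e_{k''}\,|\,y].$$
Push this identity forward by $h_y$ and average over $y$. Since $\Theta$ and $k''$ are independent given $y$, we obtain
$$\psi-q=\mathbb E\Phi,\qquad \Phi:=\mathbf e_{k'}-\mathbf e_{h_y(k')}+n\Theta\big(\mathbf e_{h_y(k''+1)}-\mathbf e_{h_y(k'')}\big).\tag{4}$$
The positive and negative parts $\Phi_\pm$ each have mass at most $2n$. Set $\epsilon=8n^2e^{-2K}$, which is less than $1$ for large $K$.

**Third step: The negative part is dominated.** We claim that
$$\mathbb E\Phi_-(k)\le\tfrac\epsilon2\,\psi(k)\quad\text{for all }k\in\{0,\dots,n\}.\tag{5}$$
Fix $k$ and let $x=K|k/n-a|$. The method-of-types bound and $\mathrm{KL}\le\chi_2$ give
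$$\psi(k)\ge\frac{1}{n+1}\exp\Big(-\frac{n(k/n-a)^2}{a(1-a)}\Big)\ge\frac{e^{-7K^2x^2}}{n+1}.$$
If $\Phi_-(k)>0$, then $|k/n-y|\le s$ and one of the following cases occurs.

1. *$|y-a|\ge1/K$.* Then $|k/n-a|\le9|y-a|$, so $K|y-a|\ge\max\{1,x/9\}$. By (3), this has probability at most $2e^{-K^2(7x^2+1)}$.
2. *$|y-a|<1/K$, $k=\lfloor ny\rfloor$ and $|k'/n-y|>s$.* This requires $x\le2$ and $|k'/n-a|>7/K$. By Hoeffding's inequality, it has probability at most $2e^{-98K^2}$.
3. *$|y-a|<1/K$ and $G_J$ fails.* This requires $x\le9$. It also requires that the mean of the long sample is not within $1/K$ of $a$, or that its mean of $(Z-a)^2$ exceeds $2\sigma^2$. Since $\mathrm{Var}\,Z\le\sigma^2$ and $\sigma^2\ge1/K$, Hoeffding's inequality bounds the probability by $3e^{-2K^3}$.

For large $K$, the total probability is at most $7e^{-K^2(7x^2+1)}$. Hence $\mathbb E\Phi_-(k)\le14n(n+1)e^{-K^2}\psi(k)$, which implies (5).

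**Fourth step: An error needs two rare events.** Split each of the three samples into $K$ equal parts. This writes $\omega$ as $K$ independent, identically distributed blocks, each using $O(K^4)$ draws.

For $p\in[1/5,4/5]$, call a block *$p$-typical* if its three sample means are within $1/K$ of $p$ and the mean of $(Z-p)^2$ over its long part is at most $2\sigma^2$. The set of such $p$ is a closed interval, possibly empty. *Flag* a pair of blocks if their intervals do not intersect.

A block fails to be $a$-typical with probability at most $2e^{-600K}+2e^{-2K}+3e^{-2K^2}$. So a pair is flagged with probability at most $\rho=e^{-K}$.

Suppose there are no two disjoint flagged pairs. After removing at most two blocks, the remaining intervals intersect pairwise, so they share a point $p$. Then $y$, $k'/n$ and the mean of the long sample are all within $3/K$ of $p$. Therefore
$$|k'/n-y|\le s,\qquad |\overline W_{m_J}|\le s,\qquad \overline{W^2}_{m_J}\le2\Big(2\sigma^2+\frac2K\Big)+\frac{18}{K^2}\le v .$$
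Thus $h_y(k')=k'$ and $G_J$ holds, so $\Phi=0$.

Now use Lemma A.6 to draw $\omega$. If it returns a value, generate $k''$, compute $\Phi$, and return $k$ with probability $\Phi_\pm(k)/(2n)$. Since $\epsilon=2n\cdot4K^4\rho^2$, this is a draw from the sub-probability measure $\mathbb E\Phi_\pm/\epsilon$. It uses $O(K^4e^K)$ draws of $Z$.

**Fifth step: Repair.** Define
$$A=\psi+\frac{1-\epsilon}\epsilon\,\mathbb E\Phi_+,\qquad B=\frac{1-\epsilon}\epsilon\,\mathbb E\Phi_- .$$
By (4) and (5), $A-B$ is a probability measure and $B\le A/2$. We can draw from $A/2$ and $B/2$ by using the fourth step and, for $\psi$, $n$ direct coins. So Lemma A.7 draws from $A-B$ with $O(K^8e^K)$ draws of $Z$.

With probability $1-\epsilon$ run the cheap sampler, and with probability $\epsilon$ draw from $A-B$. By (4), the output law is
$$(1-\epsilon)q+\epsilon\psi+(1-\epsilon)(\psi-q)=\psi .$$
The repair adds $\epsilon\cdot O(K^8e^K)=O(K^{16}e^{-K})=O(1)$ expected draws. ∎

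#### Proof of Theorem 5.3

If $H\le\tau$, OS has the required cost. So assume $H>\tau$. We must achieve cost $O(n\tau+\sqrt n\,T_\delta)$.

**First step: The target.** Let
$$L_1=\Big\lceil\tau\log\frac{3n}{s_0}+\frac{\log(1/\delta)}{\log(1/\beta)}\Big\rceil,\qquad M=\min\{H,L_1\}.$$
Then $\tau\le M\le T_\delta+O(\tau\log 2n)$. In the notation of Lemma A.3, take $Z^\star=Z_\infty$ if $H\le L_1$, and $Z^\star=Z_{L_1}$ otherwise. In both cases $Z^\star$ costs $O(M)$ steps and has variance $O(\tau/M)$.

Since $\beta^\tau\le1/e$, its mean $\mu$ satisfies $|\mu-\pi_\gamma f|\le\delta s_0/(3n)$. It therefore suffices to generate $n$ coins of bias exactly $\mu$ with $O(n\tau+\sqrt nM)$ steps.

**Second step: One batch.** Let
$$r=\min\{n,\lceil(M/\tau)^2\rceil\},\qquad L=\lceil\tau\log(3\sqrt r/s_0)\rceil.$$
Then $L=O(\tau\log2r)=O(M)$. By Lemma A.3, $Z_L$ is sub-Gaussian with proxy $O(\tau/L)$. Its mean $a$ satisfies $|a-\pi_\gamma f|\le s_0/(3\sqrt r)$. Hence $a,\mu\in[1/5,4/5]$ and $|\mu-a|<s_0/\sqrt r$.

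By Proposition 5.2, $r$ coins of bias $a$ cost
$$O\big(L\,(r\tau/L+r^{3/4})\big)=O(r\tau)\ \text{ steps}.$$

Let $W$ be $Z^\star$ minus the average of $\lceil M/L\rceil$ independent copies of $Z_L$. It has mean $\mu-a$ and variance $O(\tau/M)$, and it costs $O(M)$ steps. By Proposition 5.1, $r$ coins of bias $\frac12+\mu-a$ cost $O(r\tau+\sqrt rM)$ steps.

In each position, choose one of the two coins uniformly. This gives $r$ independent coins of bias $p=\frac14+\frac\mu2$.

**Third step: Conversion.** A linear factory turns $p$ into $\frac43p=\frac13+\frac23\mu\le\frac{13}{15}$. The complement of this coin has bias $\frac23(1-\mu)$. A second linear factory turns that into $1-\mu\le\frac45$, whose complement has bias $\mu$.

Hence $n$ outputs use $O(n)$ coins of bias $p$. Producing batches on demand takes $O(n/r)$ batches in expectation. The total cost is
$$O(n\tau+nM/\sqrt r)=O(n\tau+\sqrt nM).\qquad∎$$

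### A.3 Technical Lemmas

Lemmas A.1 and A.2 are standard. The total variation part of Lemma A.1 is the observation that an algorithm with bounded expected cost has a Lipschitz output law (cf. Nacu and Peres, 2005).

**Lemma A.1 (Change of Instance).** *Consider two instances on a finite space, on both of which a sampler stops almost surely. Suppose that their initial distributions, and each pair of corresponding rows, are within $\varepsilon$ in $\mathrm{TV}$. Then the output laws are within $\varepsilon\,\mathbb E[N]$ in $\mathrm{TV}$, with the expectation taken under the first instance. The same holds for $\mathrm{KL}$ from the first instance to the second.*

*Proof.* For TV, run the sampler on both instances with the same internal randomness, and couple each step optimally. The first disagreement occurs at the $t$-th observation with probability at most $\varepsilon\,\mathbb P(N\ge t)$. Sum over $t$.

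For KL, the log-likelihood ratio of the history is a sum of $N$ bounded increments, each with conditional mean at most $\varepsilon$. Apply optional stopping and data processing. ∎

**Lemma A.2 (Separation of Coins).** *For $p,p'\in[0,1]$, $\mathrm{TV}(\mathrm{Ber}(p)^{\otimes n},\mathrm{Ber}(p')^{\otimes n})\ge\frac18\min\{1,\sqrt n|p-p'|\}$.*

*Proof.* Let $g(k)$ be the projection of $\frac12+\frac{k-np}{6\sqrt n}$ onto $[0,1]$. With $k\sim\mathrm{Bin}(n-1,t)$,
$$\frac{\mathrm d}{\mathrm dt}\,\mathbb E\,g(\mathrm{Bin}(n,t))=n\,\mathbb E[g(k+1)-g(k)]\ge0 .$$
Suppose $|t-p|\le1/\sqrt n$. By Chebyshev's inequality, both $k$ and $k+1$ lie within $3\sqrt n$ of $np$ with probability at least $3/4$. So the derivative is at least $\sqrt n/8$. Integrate between $p$ and $p'$. ∎

**Lemma A.3 (Trajectory Averages).** *Let $(\nu,P)\in\mathcal M_\beta$, and let $(X_t)$ be one trajectory started from $\nu$.*

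*(i) For an integer $L\ge1$, the variable*
$$Z_L=(1-\gamma)\sum_{t<L}\gamma^tf(X_t)+\frac{\gamma^L}L\sum_{t=L}^{2L-1}f(X_t)\in[0,1]$$
*costs $2L$ steps and satisfies $|\mathbb EZ_L-\pi_\gamma f|\le\beta^L$. After centering, it is sub-Gaussian with proxy $O(\tau/\min\{L,H\})$.*

*(ii) Let $\gamma<1$, and draw an independent $\ell\ge1$ with $\mathbb P(\ell=j)=j(1-\gamma)^2\gamma^{j-1}$. Then $Z_\infty=\frac1\ell\sum_{t<\ell}f(X_t)$ has mean $\pi_\gamma f$, variance $O(\tau/H)$, and expected cost at most $2H$.*

*Proof.* Let $Z=\sum_tw_tf(X_t)$, where the weights are nonnegative, sum to one, and are at most $1/m$. For a stationary chain with $\|P-\Pi\|_{\pi,2\to2}\le\beta$, Theorem 1 of Fan et al. (2021) gives
$$\mathbb E_\pi e^{z(Z-\pi f)}\le\exp\Big(\frac{z^2}8\cdot\frac{1+\beta}{1-\beta}\sum_tw_t^2\Big).$$
By Cauchy–Schwarz and $\chi_2(\nu\|\pi)\le1$, we get $\mathbb E_\nu e^{z(Z-\pi f)}\le\sqrt2\,e^{z^2\tau/(2m)}$. So $Z-\pi f$ has sub-Gaussian tails at scale $\sqrt{\tau/m}$. It follows that $\mathbb E(Z-\pi f)^2=O(\tau/m)$, and that $Z-\mathbb EZ$ is sub-Gaussian with proxy $O(\tau/m)$ (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8).

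For (i), take $m=\min\{L,H\}$. By Cauchy–Schwarz, $|\nu P^tf-\pi f|\le\beta^t/2$. The bias of $Z_L$ is $\gamma^L$ times the difference of two numbers within $\beta^L/2$ of $\pi f$.

For (ii), the expected weight of time $t$ is $\sum_{j>t}(1-\gamma)^2\gamma^{j-1}=(1-\gamma)\gamma^t$. This is the classical representation of Abel means by Cesàro means. Finally, $\mathbb E[1/\ell]=1/H$ and $\mathbb E\ell=(1+\gamma)H$. ∎

The next lemma is rejection sampling with unbiased estimates of the acceptance probability, as in Chen et al. (2026). Pairing opposite signs lets one draw serve many outputs.

**Lemma A.4 (Many Signs from Few Draws).** *Let $|V|\le s\le1$, with $s$ known. Then $n$ independent signs with mean $\Delta=\mathbb EV$ can be generated from $O(1+ns^2)$ draws of $V$.*

*Proof.* By splitting into groups of size $\lfloor s^{-2}\rfloor$, we may assume $ns^2\le1$.

For any variable with $|U|\le t\le1$, a coin of bias $(1+\mathbb EU)/(1+t)$ can be made as follows. Return heads with probability $\frac{1-t}{1+t}$. Otherwise draw $U$ and return heads with probability $\frac{t+U}{2t}$. This uses at most $2t$ draws of $U$ in expectation.

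For $x\in\{\pm1\}^n$, write $\sum_ix_i=\varsigma d$ with $d\ge0$ and $\varsigma=\pm1$. The target probability of $x$ is
$$2^{-n}(1+\varsigma\Delta)^d(1-\Delta^2)^{(n-d)/2}.$$
Propose $x$ with probability proportional to $g(x)=2^{-n}(1+s)^d(1+s^2)^{(n-d)/2}$. Flip $d$ coins with $(U,t)=(\varsigma V,s)$. Flip $(n-d)/2$ coins with $(U,t)=(-VV',s^2)$, where $V'$ is an independent copy of $V$. Accept $x$ if all the coins show heads.

The accepted value has the target law, and the expected number of trials is $\sum_xg(x)$. The expected total number of draws is therefore at most
$$\sum_xg(x)\,(2sd+2ns^2)\le2e^{1/2}\sum_x2^{-n}e^{2sd}\le4e^{5/2}.\qquad∎$$

The next lemma adapts the reverse-martingale construction of Nacu and Peres (2005) and Łatuszyński et al. (2011). The level is chosen at random, as in Rhee and Glynn (2015).

**Lemma A.5 (Range Reduction).** *There is a universal $\Lambda\ge1$ with the following property. Let $0<s\le v$, $m_0=\lceil v/s^2\rceil$ and $m_j=16^jm_0$. Let $W_1,W_2,\dots$ be independent copies of any $W\in[-1,1]$. Write $\overline W_m$ and $\overline{W^2}_m$ for the averages of the first $m$ values and of their squares, and let*
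$$G_j=\big\{|\overline W_{m_j}|\le(1+2^{-j})s,\ \ \overline{W^2}_{m_j}\le(1+2^{-j})v\big\}.$$
*For every $J\in\mathbb N\cup\{\infty\}$, $O(m_0)$ draws suffice to generate $V$ with $|V|\le\Lambda s$ and*
$$\mathbb EW-\mathbb EV=\mathbb E\big[\overline W_{m_0}\mathbb 1\{G_j\text{ fails for all }j\le J\}\big].$$

*Proof.* Let $V_j$ be the average of
$$\overline W_{m_0}\,\mathbb 1\{G_0,\dots,G_{j-1}\text{ fail and }G_j\text{ holds}\}$$
over all orderings of $W_1,\dots,W_{m_j}$. Averaging preserves the expectation. We have $V_j=0$ outside $G_j$, and $|V_0|\le2s$.

Let $j\ge1$, and fix an unordered sample that satisfies $G_j$. Under a uniform ordering, initial segments are samples without replacement from it. Its mean is at most $2s$ in absolute value, and its values and their squares both have variance at most $2v$. So $\overline W_{m_0}$ has second moment at most $4s^2+2v/m_0\le6s^2$.

For $G_{j-1}$ to fail, one of its two averages must deviate from its population value by at least $2^{-j}s$. Bernstein's inequality holds without replacement, by Theorem 4 of Hoeffding (1963). It bounds this probability by
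$$3\exp\Big(-\frac{m_{j-1}4^{-j}s^2}{6v}\Big)\le3e^{-4^j/96}.$$
By Cauchy–Schwarz, $|V_j|\le b_js$ for all $j\ge0$, where $b_j=5e^{-4^j/192}$.

Let $\Lambda=\sum_jb_j$, and draw $j$ with probability $b_j/\Lambda$. Return $V=\Lambda V_j/b_j$ if $j\le J$, and $V=0$ otherwise. Then $|V|\le\Lambda s$ and $\mathbb EV=\sum_{j\le J}\mathbb EV_j$, which gives the stated identity. The expected number of draws is at most $\sum_jm_jb_j/\Lambda=O(m_0)$. ∎

**Lemma A.6 (Two Rare Events).** *Let $\omega=(\omega_1,\dots,\omega_K)$ consist of $K\ge4$ independent, identically distributed blocks. Call a pair $i\ne j$ flagged if $(\omega_i,\omega_j)$ lies in a known set. Suppose this has probability $\varphi\le\rho$, where $\rho<1/2$ is known. Let $\mathcal R$ be the event that two disjoint pairs are flagged. Then $O(K+1/\rho)$ blocks suffice to draw from the sub-probability measure*
$$\frac{\mathbb P(\omega\in\cdot\,,\ \mathcal R)}{4K^4\rho^2}.$$

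*Proof.* Flip two coins of bias $\varphi/(2\rho)$ with the linear factory, using $O(1/\rho)$ blocks. Return nothing unless both show heads.

If both do, choose $(i_1,\dots,i_4)$ uniformly among the $K_4\le K^4$ quadruples of distinct indices. Draw the pairs $(\omega_{i_1},\omega_{i_2})$ and $(\omega_{i_3},\omega_{i_4})$ by rejection until each is flagged, and draw the other blocks freely. The rejection contributes $(\varphi/2\rho)^2\cdot4/\varphi\le1/\rho$ expected blocks.

The result has density $F(\omega)/(4\rho^2K_4)$ with respect to the law of $\omega$. Here $F(\omega)$ counts the quadruples whose two pairs are flagged, so $F\ge1$ exactly on $\mathcal R$. Keep the result with probability $K_4/(K^4F(\omega))$. ∎

The last lemma combines the Bernoulli race (Dughmi et al., 2017) with the power series method of Nacu and Peres (2005).

**Lemma A.7 (Subtraction).** *Let $A,B$ be nonnegative measures on $\{0,\dots,n\}$ such that $B\le A/2$ and $A-B$ is a probability measure. Then $O(n)$ draws from $A/2$ and $B/2$ suffice to draw from $A-B$.*

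*Proof.* In each round, draw from $A/2$. If the draw returns $k$, accept it with probability $1-B(k)/A(k)$. A round succeeds with probability $1/2$, and the accepted value has law $A-B$.

To make the rejection coin, draw from a fair mixture of $A/2$ and $B/2$ until $k$ appears. This race takes at most $4/A(k)$ draws. The last draw comes from $B/2$ with probability $p=B(k)/(A(k)+B(k))\le1/3$. Now
$$\frac{B(k)}{A(k)}=\frac p{1-p}=\sum_{j\ge1}2^{-j}(2p)^j .$$
So draw $j$ with probability $2^{-j}$, and reject if $j$ coins of bias $2p$ all show heads. By the linear factory, this takes $O(1)$ races. A round therefore costs $1+\sum_{k:A(k)>0}\frac{A(k)}2\,O(1/A(k))=O(n)$ draws. ∎
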